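\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\co}{\mathit{count}}
\newcommand{\no}{\mathit{not}}
\newcommand{\ar}{\leftarrow}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\br}{\mathbf{r}}

\title{Counting as a Function in Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In answer set programming, the aggregate \verb|#count| can be compared with a
bound, or it can be used like a function, in an equality. The obvious way of
replacing the first use by the second is known not to preserve strong
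equivalence. We ask whether any other way does, and answer this question for
safe aggregate elements in mini-\textsc{gringo} with counting. A variable
lower bound on such an element can be replaced by equalities in every rule if
and only if the counted tuples consist of integers, apart from finitely many
constants and the values of global variables. The replacement is unsafe. For
safe elements whose only arithmetic is testing for integers, a safe
replacement exists only when counting can be eliminated altogether. For ground
programs with conditions of bounded length, expressing by equalities that
$n$ out of $2n$ atoms hold takes size $2^{n^{1/2+o(1)}}$.
\end{abstract}

\section{Introduction}

In answer set programming, the aggregate \verb|#count| is used in two ways.
We can compare the number of objects with a bound:
\begin{equation}\label{r1}
\texttt{q :- r(Y), \#count\{X :\ p(X)\} >= Y.}
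\end{equation}
Or we can treat \verb|#count| as a function, assign its value to a variable,
and work with that variable:
\begin{equation}\label{r2}
\texttt{q :- r(Y), \#count\{X :\ p(X)\} = N, N >= Y.}
\end{equation}
These rules are not strongly equivalent \cite{lpv}: there is a context in
which one cannot stand for the other. Together with
\[
\texttt{r(1).}\qquad\texttt{p(a).}\qquad\texttt{p(b) :- q.}
\]
rule~\eqref{r1} has a stable model, and rule~\eqref{r2} has none. This
observation is due to Lifschitz \cite{lif22}, who adapted an example of
Gelfond and Zhang \cite{gz} and drew from it a warning about functional
notation for counting.

The example shows that one rewriting fails. Does some other rewriting succeed?
Call a program \emph{functional} if it uses \verb|#count| in equalities only.
We would like to know which rules are strongly equivalent to functional
programs. The functional program may have any number of rules, and these may
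use arithmetic and count anything they like. As explained in
Section~\ref{sec:fun}, this amounts to asking whether counting under the
semantics of \textsc{clingo} can be expressed by counting that obeys the
vicious circle principle of Gelfond and Zhang.

We study the question for mini-\textsc{gringo} with counting \cite{lif22}. The
answer turns out to depend on what is counted. Rule~\eqref{r1} is not strongly
equivalent to any functional program. But the rule
\begin{equation}\label{r3}
\texttt{q :- r(Y), \#count\{X :\ p(X), X+0 = X\} >= Y.}
\end{equation}
which counts integers only, is strongly equivalent to
\begin{equation}\label{r4}
\begin{array}{l}
\texttt{q :- r(Y), N >= Y, M = M, B = B, C = C,}\\
\qquad\texttt{\#count\{X :\ p(X), X = (0-M)..M, C = Z*(1+(1+X+M)*B)\} = N.}
\end{array}
\end{equation}
Here \texttt{M}, \texttt{B}, \texttt{C} encode a finite set of integers, and
the trivial equalities make these variables global. Rule~\eqref{r4} is unsafe,
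so that it cannot be given to a grounder. This defect cannot be repaired: no
safe functional program is strongly equivalent to~\eqref{r3}.

These examples are instances of general results. We determine exactly which
safe aggregate elements allow a variable lower bound to be rewritten in
functional form. For safe elements without arithmetic, other than tests like
the one in~\eqref{r3}, we determine also when the rewriting can be safe.
Finally, we estimate the cost of rewriting after grounding.

Sections~\ref{sec:syn} and~\ref{sec:sem} review the language.
Section~\ref{sec:fun} defines functional programs and safety. Three theorems
on the existence of rewritings are stated in Section~\ref{sec:ex}, and a
theorem on their size in Section~\ref{sec:size}. The proofs are collected in
Section~\ref{sec:proofs}, and Section~\ref{sec:rw} discusses earlier work.

\section{Review: syntax of mini-gringo with counting}\label{sec:syn}

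We follow Lifschitz \cite{lif22}, except that numerals are identified with
integers. The \emph{precomputed terms} are the integers, infinitely many
symbolic constants, and the symbols \emph{inf} and \emph{sup}. They are
totally ordered, from \emph{inf} to \emph{sup}, and the integers form an
interval with their usual order. Our results hold for every such order.

Terms are built from precomputed terms and variables by the operations $+$,
$-$, $\times$, $/$ (division), $\backslash$ (remainder) and $..$ (interval). A
term containing an operation is \emph{compound}. A ground term~$t$ has a
finite set $[t]$ of \emph{values}, and similarly for tuples of terms. A
precomputed term is its own only value. The values of a compound term are
obtained by applying its operation to the integer values of its operands. They
are integers, and there are none unless both operands have integer values.

A \emph{literal} has the form $p(\bt)$, $\no\ p(\bt)$ or $\no\ \no\ p(\bt)$;
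literals of the first form are \emph{atoms}. A \emph{comparison} joins two
terms by $=$, $\neq$, $<$, $>$, $\leq$ or $\geq$. An \emph{aggregate element},
or simply \emph{element}, is an expression $\bX:\bL$, where $\bL$ is a
conjunction of literals and comparisons and $\bX$ is a tuple of distinct
variables occurring in~$\bL$. There are two kinds of \emph{aggregate atoms},
\[
\co\{E\}\geq t\qquad\text{and}\qquad\co\{E\}\leq t,
\]
where $E$ is an element and the term $t$ has no intervals. We call them
\emph{lower bounds} and \emph{upper bounds}. The \emph{equality}
$\co\{E\}=t$ abbreviates their conjunction.

The body of a \emph{rule} is a conjunction of literals, comparisons and
aggregate atoms. Its head is $p(\bt)$ (a basic rule), $\{p(\bt)\}$ (a choice
rule), or empty (a constraint). A variable is \emph{global} in a rule if it
has an occurrence outside aggregate elements, and \emph{local} otherwise. In
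every element $\bX:\bL$, the variables $\bX$ are required to be local. A
\emph{program} is a finite set of rules. An \emph{instance} of a rule is
obtained by substituting precomputed terms for its global variables.

\section{Review: semantics and strong equivalence}\label{sec:sem}

The meaning of a program is given by a translation $\tau$ into infinitary
propositional logic \cite{lif22}. Two programs are strongly equivalent if and
only if their translations have the same models in the logic of
here-and-there \cite{hlpv}. We describe these models directly; the description
is obtained by unfolding the definition of~$\tau$.

An \emph{HT-interpretation} is a pair $\pair HT$, where $H\subseteq T$ are
sets of atoms with precomputed arguments. It satisfies a ground literal
\begin{itemize}
\item $p(\bt)$, if $p(\br)\in H$ for some $\br\in[\bt]$;
\item $\no\ p(\bt)$, if $p(\br)\notin T$ for some $\br\in[\bt]$;
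\item $\no\ \no\ p(\bt)$, if $p(\br)\in T$ for some $\br\in[\bt]$.
\end{itemize}
In each case we call such an atom $p(\br)$ a \emph{witness}. A ground
comparison is satisfied if it holds for some values of its two sides.

Let $E$ be an element $\bX:\bL$, let $\bV$ be its global variables, and let
$\bW$ be its local variables other than~$\bX$. For a tuple $\bv$ of
precomputed terms, define
\[
E_\bv(H,T)=\bigl\{\bx \;:\; \pair HT\text{ satisfies }
\bL^{\bV,\bX,\bW}_{\bv,\,\bx,\,\bw}\text{ for some }\bw\bigr\}.
\]
This set is monotone in~$H$. In an instance that substitutes $\bv$ for~$\bV$,
the interpretation $\pair HT$ satisfies
\begin{itemize}
\item $\co\{E\}\geq t$, if $t$ has a value $c$ and $E_\bv(H,T)$ has a finite
subset of cardinality $\geq c$;
\item $\co\{E\}\leq t$, if $t$ has a value $c$ and $E_\bv(T,T)$ has no finite
subset of cardinality $>c$.
\end{itemize}
The value $c$ need not be an integer; the inequalities refer to the order of
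precomputed terms.

The \emph{head atoms} of an instance with head $p(\bt)$ or $\{p(\bt)\}$ are
the atoms $p(\br)$ with $\br\in[\bt]$. An instance is \emph{active} in $T$ if
$\pair TT$ satisfies its body. The interpretation $\pair TT$ satisfies a
program if no instance of a constraint is active, and $T$ contains the head
atoms of all active instances of basic rules. The interpretation $\pair HT$
satisfies the program if $\pair TT$ does, and no instance whose body is
satisfied by $\pair HT$ has a head atom in $T\setminus H$.

\section{Functional programs and safe programs}\label{sec:fun}

A program is \emph{functional} if its aggregate atoms occur only in pairs that
form equalities $\co\{E\}=t$.

An instance of an equality is satisfied by $\pair TT$ iff $E_\bv(T,T)$ is
finite and its cardinality is the value of~$t$. Consequently,
\begin{equation}\label{vcp}
\pair HT\text{ satisfies }\co\{E\}=t
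\quad\text{iff}\quad
\pair TT\text{ satisfies it and }E_\bv(H,T)=E_\bv(T,T).
\end{equation}
In words: the count can be used only after every counted tuple has been
derived. This is how the vicious circle principle reads all aggregates
\cite{gz,cfss}. A lower bound, by contrast, can be used as soon as
sufficiently many tuples have been derived.

Our notion of safety is modeled on the ASP-Core-2 standard \cite{core}. Let
$F$ be the body of a rule or the conjunction in an element, and let $\bV$ be a
list of variables. The variables \emph{bound by $F$ given $\bV$} are defined
inductively. Members of $\bV$ are bound, and a variable $U$ is bound if $F$
has among its conjuncts
\begin{itemize}
\item an atom that has $U$ as one of its arguments, or
\item a comparison $U=t$ or $t=U$ such that all variables of $t$ are bound, or
\item an equality $\co\{E\}=U$ such that all global variables of $E$ are
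bound.
\end{itemize}
An element $\bX:\bL$ with global variables $\bV$ is \emph{safe} if all its
variables are bound by $\bL$ given~$\bV$. A rule is \emph{safe} if its
elements are safe and its global variables are bound by its body given the
empty list. A program is safe if all its rules are. Rules
\eqref{r1}--\eqref{r3} are safe.

An element is \emph{plain} if compound terms occur in it only in comparisons
of the form $U+0=U$, where $U$ is a variable. Such a comparison says that $U$
is an integer.

\section{Existence of functional rewritings}\label{sec:ex}

When we talk about an element outside a rule, we assume that the list $\bV$ of
its global variables has been specified. An element $E$ is \emph{numeric} if
there is a finite set $K$ of precomputed terms such that, for all $\bv$ and
all $\pair HT$, every component of every tuple in $E_\bv(H,T)$
\begin{center}
belongs to $K$, or is a member of $\bv$, or is an integer.
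\end{center}
It is \emph{bounded} if this holds without the third alternative.

For example, $X:p(X)$ is not numeric. The element $X:e(X,W)\land X+0=X$ is
numeric, although $W$ can take arbitrary values, and it is not bounded. The
element $X:p(X)\land 1\leq X\land X\leq 10$ is bounded.

\begin{theorem}\label{t1}
If all elements that occur in the lower bounds of a program are numeric, then
the program is strongly equivalent to a functional program.
\end{theorem}

The construction replaces each rule by a single rule with the same head, and
it introduces no predicate symbols. The elements in upper bounds are not
restricted.

The next theorem shows that among safe elements the numeric ones are the only
ones that can be treated in this way. For an element $E$ with global variables
$\bV$, let $R_E$ be the rule
\[
q\ar r(\bV,Y)\land\co\{E\}\geq Y,
\]
where $q$, $r$ and $Y$ do not occur in~$E$.

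\begin{theorem}\label{t2}
For any safe element $E$, the rule $R_E$ is strongly equivalent to a
functional program if and only if $E$ is numeric.
\end{theorem}

If we insist on a safe rewriting then, for plain elements, equalities are of
no help at all.

\begin{theorem}\label{t3}
For any safe plain element $E$, the following conditions are equivalent:
\begin{enumerate}
\item[\rm(i)] $R_E$ is strongly equivalent to a safe functional program;
\item[\rm(ii)] $R_E$ is strongly equivalent to a safe program without
aggregates;
\item[\rm(iii)] $E$ is bounded.
\end{enumerate}
\end{theorem}

As an example, consider the rules from the introduction. Rule~\eqref{r1} is
$R_E$ for an element that is safe and not numeric. By Theorem~\ref{t2}, it has
no functional equivalent. The element of rule~\eqref{r3} is numeric, and the
proof of Theorem~\ref{t1} turns that rule into~\eqref{r4}, except for the
conjunct $X+0=X$, which becomes redundant. The same element is safe, plain and
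not bounded. By Theorem~\ref{t3}, every functional equivalent of~\eqref{r3} is
unsafe.

Two remarks on the negative parts of these theorems. First, the proofs show
that the programs being compared disagree on an interpretation $\pair HT$ with
finite~$T$. By the usual construction \cite{lpv}, they can then be told apart
by a finite context made of facts and ground rules $A\ar A'$. Second, the only
property of equalities used in the ``only if'' part of Theorem~\ref{t2}
is~\eqref{vcp}. That part remains true if functional programs may contain
sums, maxima, or any other conditions on the sets $E_\bv(T,T)$, as long as
these are interpreted according to~\eqref{vcp}.

\section{Size of functional rewritings}\label{sec:size}

Over a fixed finite set of atoms, a lower bound can always be eliminated by
listing the sets of atoms that satisfy it. For the rule
\begin{equation}\label{maj}
q\ar\co\{X:p(X)\land X=1\,..\,2n\}\geq n,
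\end{equation}
where $n$ is a positive integer, this gives $\binom{2n}{n}$ rules. We will see
that equalities allow a much shorter rewriting, although not a polynomial one.

Grounding turns an equality into an expression
\begin{equation}\label{geq}
\co\{D_1;\dots;D_m\}=c,
\end{equation}
where $D_j$ is the condition under which the $j$-th tuple is counted. It is a
disjunction of conjunctions of literals with precomputed arguments. In
accordance with~\eqref{vcp}, $\pair HT$ satisfies~\eqref{geq} if exactly $c$
of the conditions $D_j$ are satisfied by $\pair TT$, and each of these is
satisfied by $\pair HT$.

A \emph{ground functional program} is a finite set of basic rules, choice
rules and constraints in which all arguments are precomputed, and bodies are
conjunctions of literals and expressions~\eqref{geq}. Its \emph{size} is the
total number of rules, conditions $D_j$, and occurrences of atoms. Its
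\emph{width} is the greatest length of a conjunction within a condition~$D_j$.
The width of the result of grounding a functional program is bounded by the
length of its elements, whatever the input.

\begin{theorem}\label{t4}
Fix $k\geq1$, and let $S(n)$ be the least size of a ground functional program
of width at most $k$ that is strongly equivalent to~\eqref{maj}. Then
\[
2^{\Omega(\sqrt n)}\leq S(n)\leq 2^{O(\sqrt{n\log n})}.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

\noindent\emph{Proof of Theorem~\ref{t1}}

\noindent
We replace each aggregate atom of the given program by a conjunction of
equalities and comparisons that contains new global variables. The conjunction
will have the following property: for all values of the old global variables,
an HT-interpretation satisfies the atom iff it satisfies the conjunction for
some values of the new ones. By the description in Section~\ref{sec:sem}, such
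a replacement does not change the HT-models of the rule. The bound $t$ will
still occur outside aggregate elements, so that old global variables remain
global.

\medskip
\emph{Case 1:} an upper bound $\co\{\bX:\bL\}\leq t$. Let $\bL'$ be obtained
from $\bL$ by putting $\no\ \no$ in front of every conjunct that is an atom.
Then $\pair HT$ satisfies a ground instance of $\bL'$ iff $\pair TT$ satisfies
the corresponding instance of~$\bL$. The replacement is
\[
\co\{\bX:\bL'\land Z+0\geq t\}=N\;\land\;N\leq t,
\]
where $Z$ is a new local variable and $N$ is a new global variable. If $t$ has
no value, then neither the atom nor its replacement is satisfied. If the value
$c$ of $t$ is greater than all integers, then the atom is satisfied. So is the
replacement, with $N=0$, because the new element defines the empty set. For
any other value $c$, the new element defines $E_\bv(T,T)$, and both
expressions say that this set is finite and its cardinality is at most~$c$.

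\medskip
\emph{Case 2:} a lower bound $\co\{E\}\geq t$, where $E$ is a numeric element
$X_1,\dots,X_l:\bL$. The idea is to guess a finite subset of $E_\bv(H,T)$ and
count that subset only.

Let $s_1,\dots,s_m$ list the members of $K$ and the global variables of~$E$. A
\emph{pattern} is a function $\pi$ from $\{1,\dots,l\}$ to $\{1,\dots,m+1\}$.
Let $\bL_\pi$ be $\bL$ extended, for every $i$, by the comparisons
$X_i\neq s_j$ for all $j<\pi(i)$, and by $X_i=s_{\pi(i)}$ if $\pi(i)\leq m$.
Once the global variables have received values, each tuple satisfies the added
comparisons for exactly one pattern. Let $U_1,\dots,U_e$ be the variables
$X_i$ with $\pi(i)=m+1$. A tuple of pattern $\pi$ is determined by the values
of $U_1,\dots,U_e$. If it belongs to $E_\bv(T,T)$ then these values are
integers, because $E$ is numeric.

Take new global variables $M$, $B$, $C_\pi$, $N_\pi$ and a new local
variable~$Z$. Let $J_\pi$ be the term
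\[
1+\sum_{j=1}^e(U_j+M)\times(2\times M+1)^{j-1},
\]
with powers written out as products. Let $E^\pi$ be the element
\[
\bX\;:\;\bL_\pi\land\bigwedge_{j=1}^e\bigl(U_j=(0-M)\,..\,M\bigr)
\land C_\pi=Z\times(1+J_\pi\times B).
\]
The replacement is
\begin{equation}\label{repl}
\bigwedge_\pi\bigl(\co\{E^\pi\}=N_\pi\land C_\pi=C_\pi\bigr)
\land M=M\land B=B\land\sum_\pi N_\pi\geq t.
\end{equation}

Assume that $\pair HT$ satisfies~\eqref{repl} for some values of the new
variables. The elements $E^\pi$ define pairwise disjoint subsets of
$E_\bv(H,T)$ of cardinalities~$N_\pi$. Their union shows that the lower bound
is satisfied.

Conversely, let $\Delta$ be a finite subset of $E_\bv(H,T)$ whose cardinality
is at least the value of~$t$, and let $\Delta_\pi$ be the set of its tuples of
pattern~$\pi$. Choose $M\geq0$ so that all integers in $\Delta$ lie between
$-M$ and~$M$, and let $B$ be the factorial of $(2M+1)^l$. The numbers $1+jB$
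for $1\leq j\leq(2M+1)^l$ are greater than~$1$ and pairwise coprime. Indeed, a
prime dividing $1+jB$ and $1+j'B$, where $j\neq j'$, would divide $(j-j')B$,
hence $B$, and hence~$1$.

Different values of $U_1,\dots,U_e$ between $-M$ and $M$ give different values
of $J_\pi$, all between $1$ and $(2M+1)^l$. Let $C_\pi$ be the product of the
numbers $1+J_\pi B$ over the tuples in~$\Delta_\pi$. A tuple of pattern $\pi$
then satisfies the interval and divisibility conditions in $E^\pi$ iff it
belongs to~$\Delta_\pi$. Since
$\Delta_\pi\subseteq E_\bv(H,T)\subseteq E_\bv(T,T)$, the element $E^\pi$
defines $\Delta_\pi$ in both $\pair HT$ and $\pair TT$. Thus~\eqref{repl} is
satisfied with $N_\pi=|\Delta_\pi|$. \qed

\bigskip
The negative results are proved by fixing $T$ and viewing satisfaction of a
program by $\pair HT$ as a Boolean function of~$H$. For a functional program
this function has a formula of small depth, whereas $R_E$ can express
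majority.

We identify a truth assignment with the set of variables that it makes true. A
\emph{$k$-DNF} is a disjunction of conjunctions, each consisting of at most
$k$ variables or negated variables. An \emph{$(s,k)$-formula} is a disjunction
of at most $s$ conjunctions, each consisting of at most $s$ $k$-DNFs.
Logarithms are to base~2. The first lemma combines two known arguments
\cite{hastad,hjp}; we include its proof because we need it in this particular
form.

\begin{lemma}\label{l:circ}
For every $k\geq1$ there is $\varepsilon>0$ such that the following holds for
all sufficiently large~$n$. If an $(s,k)$-formula in the variables
$1,\dots,2n$ is true exactly on the sets of cardinality at least~$n$, then
$s\geq2^{\varepsilon\sqrt n}$.
\end{lemma}

\begin{proof}
Choose a random partial assignment by treating the variables independently:
each is left free with probability $\rho=1/(10k)$, and is otherwise made true
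or false with equal probabilities. The switching lemma
(\cite{hastad}; see also \cite[Chapter~4]{odonnell}) asserts that, for any
$k$-DNF and any positive integer~$h$, the restricted function can be written
as a conjunction of clauses of length at most~$h$, except with probability at
most $(5\rho k)^h=2^{-h}$.

Take $h=\lceil2\log s\rceil+2$. The formula contains at most $s^2$ $k$-DNFs,
so that with probability at least $3/4$ all of them can be rewritten in this
way. Let $m=\lfloor\rho n/2\rfloor$. The expected number of variables made
true is $(1-\rho)n$, and so is the expected number made false. With
probability tending to~1, both numbers are at most $n-m$. Fix a partial
assignment with all these properties. On the sets consistent with it, our
formula is equivalent to a disjunction of at most $s$ formulas, each a
conjunction of clauses of length at most $h$ in the free variables.

Let $d=\lfloor m/(2h)\rfloor$. We claim that $s\geq2^d$, and we may assume
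that $d\geq1$. Choose a set $Q$ of cardinality $n-d$ consistent with the
partial assignment. At least $m+d$ free variables lie outside~$Q$. Hence the
number of consistent supersets of $Q$ of cardinality $n$ is at least
\[
\binom{m+d}{d}\geq(m/d)^d\geq(2h)^d.
\]
Each of them satisfies one of the disjuncts.

On the other hand, a single disjunct $G$ is satisfied by at most $h^d$ of
these supersets. To see this, let $P$ be one that satisfies~$G$, and let
$Q\subseteq Q'\subsetneq P$. Since $|Q'|<n$, some clause of $G$ is false
on~$Q'$; take the first such clause. Its negated variables are false on $P$ as
well, so that it contains a variable from $P\setminus Q'$. Add that variable
to~$Q'$. Starting from $Q$, we reach $P$ in $d$ steps, and $P$ is determined
by the $d$ positions of the added variables in their clauses.

It follows that $sh^d\geq(2h)^d$, as claimed. Consequently
\[
m<2h(d+1)\leq2(2\log s+3)(\log s+1),
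\]
and $\log s=\Omega(\sqrt n)$.
\end{proof}

Call a finite set of atoms, or a tuple of precomputed terms, \emph{$N$-small}
if it contains at most $N$ different non-integer arguments or components, and
its integers have absolute value at most~$N$. The polynomials in the next two
lemmas may depend on the element, rule or program under discussion.

\begin{lemma}\label{l:safe}
{\rm(a)} Let $E$ be a safe element $\bX:\bL$. Suppose that $\pair HT$
satisfies $\bL$ under an assignment $\theta$ that gives the global variables
the values~$\bv$. Then every non-integer value of $\theta$ occurs in $H$, in
$\bv$ or in~$\bL$. If $E$ is plain, this is true also for the integer values.
If $H$ and $\bv$ are $N$-small, then $|E_\bv(H,T)|$ is bounded by a polynomial
in~$N$.

{\rm(b)} If $T$ is $N$-small, then the number of instances of a safe rule that
are active in $T$ is bounded by a polynomial in~$N$. So are the cardinalities
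of the sets $E_\bv(T,T)$ defined by the elements of these instances.
\end{lemma}

\begin{proof}
(a) Consider the variables in the order in which they become bound. The value
of an argument of an atom occurs in~$H$. Let $U$ be bound by $U=t$ or $t=U$.
If $t$ is not compound, then the value of $U$ occurs in $\bL$ or is the value
of an earlier variable. If $t$ is compound, then the value of $U$ is an
integer, polynomially bounded in the absolute values of the earlier integers.
In a plain element the last case does not arise, because $U+0=U$ cannot
bind~$U$. This proves the first two assertions. It shows also that each
variable ranges over polynomially many terms when $H$ and $\bv$ are $N$-small.

(b) Argue in the same way about the global variables of an active instance.
The only new case is a variable bound by $\co\{E\}=U$. Its value is
$|E_\bv(T,T)|$, where $\bv$ consists of values of earlier variables, and it is
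polynomially bounded by~(a). Thus the non-integer values of global variables
occur in $T$ or in the rule, and their integer values are polynomially
bounded. This gives the first assertion, and the second follows by~(a).
\end{proof}

For a program $\Pi$ and a finite set $T$ of atoms, the \emph{violation
function} of $\Pi$ on $T$ is the Boolean function, with members of $T$ as
variables, that is true on $H\subseteq T$ iff $\pair HT$ does not
satisfy~$\Pi$.

\begin{lemma}\label{l:poly}
Let $\Pi$ be a functional program, and let $k\geq1$ be an upper bound on the
number of literals in each of its elements. The violation function of $\Pi$ on
a finite set $T$ can be expressed by an $(s,k)$-formula, with $s$ bounded by a
polynomial in~$N$, in each of the following cases:
\begin{enumerate}
\item[\rm(a)] atoms in $T$ have at most $N$ different arguments, and the
number of integers among them is bounded by a constant (on which the
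polynomial may depend);
\item[\rm(b)] $\Pi$ is safe and $T$ is $N$-small.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\pair TT$ does not satisfy $\Pi$, then the violation function is
identically true. Assume that it does. For an element $E$ of~$\Pi$, let
$D^E_{\bv,\bx}$ be the Boolean function that is true on $H\subseteq T$ iff
$\bx\in E_\bv(H,T)$. It is expressed by a $k$-DNF. Indeed, it is monotone, and
if it is true on $H$ then it is true on a subset of $H$ with at most $k$
members, one witness for each atom among the conjuncts of~$E$.

By~\eqref{vcp}, the violation function is a disjunction with one disjunct for
each active instance and each head atom $A\in T$ of that instance. This
disjunct is the conjunction of
\begin{itemize}
\item the negated variable $\neg A$;
\item for every atom $p(\bt)$ among the conjuncts of the body, the disjunction
of the variables $p(\br)\in T$ with $\br\in[\bt]$;
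\item for every element $E$ in the body, the functions $D^E_{\bv,\bx}$ that
are true on~$T$.
\end{itemize}
All these conjuncts are $k$-DNFs, and an instance has polynomially many head
atoms in~$T$. In case~(b), Lemma~\ref{l:safe}(b) completes the proof.

In case~(a) there can be infinitely many active instances. We will show that
only polynomially many disjuncts and conjuncts remain when repetitions are
deleted. Let $S$ be the set of precomputed terms that are arguments of atoms
in $T$ or occur in terms of~$\Pi$. Consider the relational structure
$\mathfrak M$ on the set of all precomputed terms that has
\begin{itemize}
\item the order;
\item the unary relation $\{c\}$ for every $c\in S$;
\item for every compound term $t$ in~$\Pi$, with variables $\mathbf U$, the
relation $\{(\mathbf u,z):z\in[t^{\mathbf U}_{\mathbf u}]\}$.
\end{itemize}
Relations of the third kind contain tuples of integers only.

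For every $H\subseteq T$, the condition $\bx\in E_\bv(H,T)$ is expressed in
$\mathfrak M$ by a first-order formula with the free variables $\bV,\bX$. This
formula quantifies existentially over $\bW$ and over the values of the terms
in~$E$. Membership of a witness in $H$ or in $T$ is expressed without
quantifiers, by listing the relevant atoms with the help of the
relations~$\{c\}$. In the same way we express, for each $A\in T$, that $A$ is
a head atom of an instance, or that $A$ is among the atoms $p(\br)$ associated
with a given atom of its body. The quantifier ranks of all these formulas are
bounded by a number that depends on $\Pi$ only.

For a Boolean function $D$ on subsets of~$T$, the condition
$D^E_{\bv,\bx}=D$ is a finite Boolean combination of these formulas. To say
that it holds for some $\bx$ takes $|\bX|$ more quantifiers. Hence there is a
number $g$, depending on $\Pi$ only, with the following property. Write
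$\equiv$ for the relation ``satisfy the same formulas of quantifier rank at
most~$g$.'' If $\bv,\bx\equiv\bv,\bx'$ then $D^E_{\bv,\bx}=D^E_{\bv,\bx'}$.
If two active instances of a rule substitute $\equiv$-equivalent tuples for
its global variables, then they contribute the same disjuncts, up to repetition
of conjuncts. It remains to show that, for fixed~$l$, tuples of length $l$
fall into polynomially many equivalence classes.

Partition $\mathfrak M$ into \emph{blocks}: the set of integers, the
singletons $\{c\}$ for non-integer $c\in S$, and the maximal intervals
consisting of the remaining terms. There are at most $2|S|+3$ blocks, and each
is an interval. A tuple that belongs to a relation other than the order lies
within one block. In any single block, the number of non-empty relations is
bounded by a constant; here we use the bound on the number of integers in~$T$.
Over a finite relational signature there are finitely many inequivalent
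formulas of rank at most $g$ with $l$ free variables
\cite[Chapter~3]{libkin}. So in each block, viewed as a separate structure,
the number of equivalence classes of tuples of length at most $l$ is bounded
by a constant~$\gamma$.

Take two $l$-tuples whose corresponding members lie in the same blocks, and
whose subtuples in each block are equivalent in that block. Then the tuples
are equivalent in~$\mathfrak M$. Indeed, the duplicator wins the $g$-round
Ehrenfeucht--Fra\"{\i}ss\'e game \cite[Chapter~3]{libkin} by answering each
move in the block where it was made, according to a winning strategy for that
block. The number of classes is therefore at most
$\bigl((2|S|+3)\gamma\bigr)^l$.
\end{proof}

\begin{lemma}\label{l:hard}
Let $E$ be a safe element such that
\begin{center}
{\rm(a)} $E$ is not numeric,\quad or\quad
{\rm(b)} $E$ is plain and not bounded.
\end{center}
For every $n\geq1$ there are a finite set $T$ of atoms and sets
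$H_P\subseteq T$, indexed by the subsets $P$ of $\{1,\dots,2n\}$, with the
following properties.
\begin{enumerate}
\item[\rm(1)] $\pair{H_P}T$ fails to satisfy $R_E$ iff $|P|\geq n$.
\item[\rm(2)] For each $A\in T$, the condition $A\in H_P$ either does not
depend on~$P$, or is equivalent to $i\in P$ for some~$i$.
\item[\rm(3)] Atoms in $T$ have $O(n)$ different arguments. In case~{\rm(a)},
only $O(1)$ of them are integers. In case~{\rm(b)}, $T$ is $N$-small for some
$N$ bounded by a polynomial in~$n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be $\bX:\bL$. Remove from the order the precomputed terms occurring
in~$\bL$, and cut it at these places and at both ends of the interval of
integers. We obtain finitely many intervals, which we call \emph{zones}. A
zone either consists of integers or contains none. Let $K$ consist of the
removed terms and the members of finite zones.

Since $K$ is finite, the assumption about $E$ gives an interpretation
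$\pair{H_0}{T_0}$ satisfying $\bL$ under an assignment~$\theta$, such that
some variable in $\bX$ has a value $a$ outside $K$ and outside
$\theta(\bV)$. In case~(a), $a$ is not an integer. The zone $I$ containing $a$
is infinite.

Call a map \emph{admissible} if it is an order-preserving injection from a
subset of $I$ to~$I$, extended by the identity outside~$I$. We apply such maps
to tuples and atoms componentwise. The following fact will be used twice.
\begin{quote}
$(*)$ Let $f$ be admissible, and let the values of an assignment $\eta$ belong
to its domain. Then every comparison in $\bL$ has the same truth value under
$\eta$ and under $f\circ\eta$. For every argument $t$ of a literal in~$\bL$,
the values of $t$ under $\eta$ belong to the domain of $f$, and their images
are exactly the values of $t$ under $f\circ\eta$.
\end{quote}
Indeed, $f$ preserves the order, fixes the terms occurring in $\bL$, and
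preserves the distinction between integers and other terms. This suffices in
case~(b). In case~(a), $f$ also fixes all integers, so that compound terms
have the same values under both assignments.

\medskip
\emph{Making copies of $a$.} Let $b_1<\dots<b_e$ be the different values of
$\theta$ in~$I$, and let $a$ be~$b_j$. Choose in $I$ a chain
\[
b'_1<\dots<b'_{j-1}<a_1<\dots<a_{2n}<b'_{j+1}<\dots<b'_e.
\]
If $I$ consists of integers, choose them with absolute values $O(n)$. Let
$f_i$ be the admissible map that sends $a$ to $a_i$, and $b_u$ to $b'_u$ for
$u\neq j$. These $2n$ maps have a common left inverse~$\psi$, which sends all
of $a_1,\dots,a_{2n}$ to~$a$. Since $a$ is not a member of $\theta(\bV)$, the
tuple $\bv=f_i(\theta(\bV))$ does not depend on~$i$.

For each literal in $\bL$ under~$\theta$, choose a witness in
$\pair{H_0}{T_0}$. Let $\Gamma$ be the set of the chosen witnesses for the
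literals with zero or two negations. Then $\Gamma\subseteq T_0$, so that the
witnesses for literals with one negation are not in~$\Gamma$. Define
\[
T_1=\bigcup_{i=1}^{2n}f_i(\Gamma),\qquad
G_P=\{A\in T_1: A\text{ has no argument }a_i\text{ with }i\notin P\}.
\]
We claim that $\pair{f_i(\Gamma)}{T_1}$ satisfies $\bL$ under
$f_i\circ\theta$. In view of $(*)$, we only need to check that
$f_i(A)\notin T_1$ when $A$ is the witness for a literal with one negation.
This holds because $\psi(T_1)\subseteq\Gamma$ and
$\psi(f_i(A))=A\notin\Gamma$.

\medskip
\emph{The count depends only on $|P|$.} By Lemma~\ref{l:safe}(a), the set
$E_\bv(G_P,T_1)$ is finite. Let $\eta$ be an assignment with $\eta(\bV)=\bv$
under which $\pair{G_P}{T_1}$ satisfies~$\bL$. By the same lemma, every value
of $\eta$ that lies in $I$ occurs in $G_P$ or in~$\bv$. Thus
\begin{equation}\label{vals}
\text{every value of $\eta$ in $I$ is some $b'_u$, or some $a_i$ with
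$i\in P$.}
\end{equation}
Let $|P'|=|P|$. Consider the admissible map $\varphi$ that fixes the terms
$b'_u$ and maps $\{a_i:i\in P\}$ onto $\{a_i:i\in P'\}$. An atom $A$ with
arguments in the domain of $\varphi$ belongs to $G_P$ iff it belongs to~$T_1$.
Furthermore, it belongs to $T_1$ iff $\psi(A)\in\Gamma$ and at most one of the
terms $a_1,\dots,a_{2n}$ occurs among its arguments. The same statements hold
for $\varphi(A)$ and $G_{P'}$. Since $\varphi$ is injective and
$\psi(\varphi(A))=\psi(A)$, the four conditions
\[
A\in G_P,\qquad A\in T_1,\qquad\varphi(A)\in T_1,\qquad\varphi(A)\in G_{P'}
\]
are equivalent. By \eqref{vals} and $(*)$, $\pair{G_{P'}}{T_1}$ satisfies
$\bL$ under $\varphi\circ\eta$. Hence $\varphi$ maps $E_\bv(G_P,T_1)$
injectively into $E_\bv(G_{P'},T_1)$. By symmetry, these sets have the same
cardinality, which we denote by $y_{|P|}$.

\medskip
\emph{The count is strictly increasing.} Let $i\notin P$. The set
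$E_\bv(G_{P\cup\{i\}},T_1)$ includes $E_\bv(G_P,T_1)$. It contains also the
tuple $f_i(\theta(\bX))$, because $f_i(\Gamma)\subseteq G_{P\cup\{i\}}$. That
tuple has the component $a_i$, so that by~\eqref{vals} it is not in
$E_\bv(G_P,T_1)$. Therefore $y_0<y_1<\dots<y_{2n}$.

\medskip
Now define
\[
T=T_1\cup\{r(\bv,y_n),\,q\},\qquad H_P=G_P\cup\{r(\bv,y_n)\}.
\]
The added atoms do not affect~$E$. Since $q\in T\setminus H_P$, the
interpretation $\pair{H_P}T$ fails to satisfy $R_E$ iff $y_{|P|}\geq y_n$.
This proves~(1). Property~(2) holds because each atom in $T_1$ contains at
most one of the terms~$a_i$. As to~(3), $\theta$ and $\Gamma$ do not depend
on~$n$, so that the number of arguments is $O(n)$. In case~(a), the integers
in $T$ are those of $\Gamma$ and $\theta(\bV)$, together with~$y_n$. In
case~(b), $T_1$ and $\bv$ are $O(n)$-small, and $y_n$ is polynomially bounded
by Lemma~\ref{l:safe}(a).
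\end{proof}

\noindent\emph{Proof of Theorem~\ref{t2}}

\noindent
If $E$ is numeric, apply Theorem~\ref{t1}. Assume that $E$ is not numeric and
that a functional program $\Pi$ is strongly equivalent to~$R_E$. For each $n$,
take $T$ and $H_P$ from case~(a) of Lemma~\ref{l:hard}. By
Lemma~\ref{l:poly}(a), the violation function of $\Pi$ on $T$ is expressed by
an $(s,k)$-formula, where $k$ does not depend on $n$ and $s$ is polynomially
bounded in~$n$. Replace each variable $A\in T$ of this formula by the constant
or the variable $i$ given by property~(2). By property~(1), the result is an
$(s,k)$-formula that is true on $P$ iff $|P|\geq n$. For large $n$ this
contradicts Lemma~\ref{l:circ}. \qed

\bigskip
\noindent\emph{Proof of Theorem~\ref{t3}}

\noindent
Condition~(ii) implies~(i), because a program without aggregates is
functional. To show that (i) implies~(iii), repeat the previous proof using
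case~(b) of Lemmas~\ref{l:hard} and~\ref{l:poly}.

Assume~(iii), and let $E$ be $\bX:\bL$. Each set $E_\bv(H,T)$ has at most
$b=(|K|+|\bV|+1)^{|\bX|}$ members. Let $\bL_1,\dots,\bL_b$ be copies of $\bL$
in which local variables are renamed apart, and let $\bX_1,\dots,\bX_b$ be the
corresponding copies of~$\bX$. Consider all rules
\[
q\ar r(\bV,Y)\land j\geq Y\land\bL_1\land\dots\land\bL_j\land F
\qquad(0\leq j\leq b),
\]
where $F$ is a conjunction that contains, for each pair $i<i'\leq j$, one
comparison with $\neq$ between corresponding members of $\bX_i$
and~$\bX_{i'}$. There are finitely many such rules, and they are safe. An
HT-interpretation satisfies the body of an instance of one of them iff it
satisfies the body of an instance of~$R_E$. Hence they form a program strongly
equivalent to~$R_E$. \qed

\bigskip
\noindent\emph{Proof of Theorem~\ref{t4}}

\noindent
Let $\Pi$ be a ground functional program of size $s$ and width at most $k$
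that is strongly equivalent to~\eqref{maj}, and let
$T=\{q,p(1),\dots,p(2n)\}$. Then $\pair TT$ satisfies~$\Pi$. As in the proof
of Lemma~\ref{l:poly}, the violation function of $\Pi$ on $T$ is a disjunction
over the active rules that have a head atom $A\in T$. Each disjunct is the
conjunction of $\neg A$, the atoms among the conjuncts of the body, and those
conditions $D_j$ of the rule that are satisfied by $\pair TT$. Within these
conditions, literals with negation and atoms outside $T$ are replaced by their
truth values. We obtain an $(s,k)$-formula. It is true on
$\{p(i):i\in P\}$ iff $|P|\geq n$, and Lemma~\ref{l:circ} gives the lower
bound.

For the upper bound, let $n\geq2$ and $g=\lceil\sqrt{n/\log n}\,\rceil$.
Partition $\{1,\dots,2n\}$ into sets $I_1,\dots,I_g$ of cardinality at most
$b=\lceil2n/g\rceil$. For every tuple $(n_1,\dots,n_g)$ such that
$0\leq n_j\leq|I_j|$ and $n_1+\dots+n_g=n$, form the rule
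\[
q\ar\co\{D_1;\dots;D_m\}=m,
\]
where $D_1,\dots,D_m$ are the disjunctions $\bigvee_{i\in Q}p(i)$ for all $j$
and all $Q\subseteq I_j$ of cardinality $|I_j|-n_j+1$. The body is satisfied
by $\pair HT$ iff all these disjunctions are true on~$H$. That happens iff,
for every~$j$, the set $H$ contains at least $n_j$ atoms $p(i)$ with
$i\in I_j$. Thus $\pair HT$ satisfies the body of one of these rules iff it
satisfies the body of~\eqref{maj}. The program has width~1. It consists of at
most $(b+1)^g$ rules, each of size $O(gb2^b)$, so that its size is
$2^{O(\sqrt{n\log n})}$. \qed

\section{Related Work}\label{sec:rw}

The language studied here, and the example that suggested our question, come
from Lifschitz \cite{lif22}. That paper gives a method for proving that two
given programs are strongly equivalent. Fandinno and Lifschitz \cite{fl}
strengthen it, and obtain a complete deductive system with infinitary rules.
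The present results are of a different kind, since they concern the existence
of an equivalent program in a sublanguage. They classify individual elements.
A whole program may have a functional equivalent for other reasons, for
instance because its non-numeric lower bounds are redundant, and we do not
characterize such programs.

Fandinno, Hansen and Lierler \cite{fhl} represent aggregates by function
symbols in first-order formulas, and prove the representation adequate in the
absence of positive recursion through aggregates. Fandinno and Hansen
\cite{fh} remove that restriction by letting a term for a set take different
values in the two worlds; Cabalar et al.\ \cite{cfghp} build on this approach.
By~\eqref{vcp}, an equality within a program has no such freedom.
Theorem~\ref{t2} shows that in mini-\textsc{gringo} with counting this causes
a real loss of expressive power.

Cabalar et al.\ \cite{cfss} represent the aggregates of Gelfond and Zhang
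\cite{gz} by propositional formulas, and compare the two readings of the same
aggregate in the logic of here-and-there. Alviano and Leone \cite{al} compile
these aggregates for existing solvers using auxiliary atoms. Our question is
about the opposite direction, and about programs with variables. Strong
equivalence leaves no room for hidden auxiliary atoms; if they are allowed,
cardinality bounds can be eliminated by well-known methods \cite{ferlif}. The
expansion of a bounded count into copies of its condition, used in the proof
of Theorem~\ref{t3}, is also well known \cite{llp,lif22}. Dingess and
Truszczynski \cite{dt} use it in reverse, to introduce aggregates.

The mathematical tools in our proofs are borrowed. The coding of finite sets
by the numbers $1+jB$ goes back to G\"odel \cite{godel}, and playing a game
separately on the parts of an ordered structure is a standard device of model
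theory \cite{libkin}. Lemma~\ref{l:circ} rests on H\aa stad's switching lemma
\cite{hastad} and on a counting argument in the style of H\aa stad, Jukna and
Pudl\'ak \cite{hjp}. The upper bound in Theorem~\ref{t4} transcribes the
classical monotone formulas of depth three for threshold functions
\cite{kppy}. Lecomte and Ramakrishnan \cite{lr} recently found circuits of
depth three and size $2^{O(\sqrt n)}$ for majority. Their circuits are not
monotone, whereas the body of a rule is monotone in~$H$, so that they cannot
be transcribed in the same way. We have not closed the gap between the two
bounds in Theorem~\ref{t4}.

\begin{thebibliography}{99}
\small

\bibitem{al} M.~Alviano and N.~Leone. Complexity and compilation of
GZ-aggregates in answer set programming. \emph{Theory and Practice of Logic
Programming} 15, 2015.

\bibitem{cfghp} P.~Cabalar, J.~Fandinno, J.~Gryzen, Z.~Hansen and R.~Pandey.
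Answer set programs with intensional functions and aggregates.
arXiv:2612.08207, 2026.

\bibitem{cfss} P.~Cabalar, J.~Fandinno, T.~Schaub and S.~Schellhorn.
Gelfond--Zhang aggregates as propositional formulas. \emph{Artificial
Intelligence} 274, 2019.

\bibitem{core} F.~Calimeri et al. ASP-Core-2 input language format.
\emph{Theory and Practice of Logic Programming} 20, 2020.

\bibitem{dt} M.~Dingess and M.~Truszczynski. Automated aggregator: rewriting
with the counting aggregate. arXiv:2009.10240, 2020.

\bibitem{fh} J.~Fandinno and Z.~Hansen. Recursive aggregates as intensional
functions in answer set programming: semantics and strong equivalence.
\emph{Proceedings of AAAI}, 2025. arXiv:2412.10975.

\bibitem{fhl} J.~Fandinno, Z.~Hansen and Y.~Lierler. Axiomatization of
aggregates in answer set programming. \emph{Proceedings of AAAI}, 2022.

\bibitem{fl} J.~Fandinno and V.~Lifschitz. Deductive systems for logic
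programs with counting. arXiv:2511.19565, 2025.

\bibitem{ferlif} P.~Ferraris and V.~Lifschitz. Weight constraints as nested
expressions. \emph{Theory and Practice of Logic Programming} 5, 2005.

\bibitem{gz} M.~Gelfond and Y.~Zhang. Vicious circle principle, aggregates,
and formation of sets in ASP based languages. \emph{Artificial Intelligence}
275, 2019.

\bibitem{godel} K.~G\"odel. \"Uber formal unentscheidbare S\"atze der
Principia Mathematica und verwandter Systeme~I. \emph{Monatshefte f\"ur
Mathematik und Physik} 38, 1931.

\bibitem{hlpv} A.~Harrison, V.~Lifschitz, D.~Pearce and A.~Valverde.
Infinitary equilibrium logic and strongly equivalent logic programs.
\emph{Artificial Intelligence} 246, 2017.

\bibitem{hastad} J.~H\aa stad. Almost optimal lower bounds for small depth
circuits. \emph{Proceedings of STOC}, 1986.

\bibitem{hjp} J.~H\aa stad, S.~Jukna and P.~Pudl\'ak. Top-down lower bounds
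for depth-three circuits. \emph{Computational Complexity} 5, 1995.

\bibitem{kppy} M.~Klawe, W.~Paul, N.~Pippenger and M.~Yannakakis. On monotone
formulae with restricted depth. \emph{Proceedings of STOC}, 1984.

\bibitem{lr} V.~Lecomte and P.~Ramakrishnan. Optimal shallow circuits for
majority. arXiv:2609.34029, 2026.

\bibitem{llp} J.~Lee, V.~Lifschitz and R.~Palla. A reductive semantics for
counting and choice in answer set programming. \emph{Proceedings of AAAI},
2008.

\bibitem{libkin} L.~Libkin. \emph{Elements of Finite Model Theory}. Springer,
2004.

\bibitem{lif22} V.~Lifschitz. Strong equivalence of logic programs with
counting. \emph{Theory and Practice of Logic Programming} 22, 2022.
arXiv:2205.07783.

\bibitem{lpv} V.~Lifschitz, D.~Pearce and A.~Valverde. Strongly equivalent
logic programs. \emph{ACM Transactions on Computational Logic} 2, 2001.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}.
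Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
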